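# Tracy–Widom limit for U-statistic dependence matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluate a U-statistic measure of dependence on every pair of coordinates of a $p$-dimensional vector with independent coordinates, using $n$ samples, where $p\to\infty$ and $p=O(n)$. We prove that the largest eigenvalues of the resulting matrix have Tracy–Widom fluctuations, with explicit centering and scaling. The kernel may have any order and any degree of degeneracy, provided the limiting spectrum has a soft right edge. The theorem covers Hoeffding's $D$, the Blum–Kiefer–Rosenblatt $R$, the Bergsma–Dassios $\tau^*$ and, for identically distributed coordinates, distance covariance. We also find the exact threshold at which the largest eigenvalue detects a dependent pair of coordinates.

## 1. Introduction

Consider independent random variables $w_1,\dots,w_p$ with a common law $\mu$ on a standard Borel space $\mathcal X$. Suppose that the vector $(w_1,\dots,w_p)$ is observed $n$ times independently. The observations form a $p\times n$ array, whose $a$-th row we denote by $x_a\in\mathcal X^n$. Our asymptotic regime is
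$$p=p(n)\to\infty,\qquad p\le Cn. \tag{1.1}$$
For statistics based on ranks, the common law is no restriction, since arbitrary continuous margins can be transformed into uniform ones.

### 1.1. U-statistic dependence matrices

Let $h:(\mathcal X^2)^d\to\mathbb R$ be a fixed function of $d$ pairs $o_i=(x^i,y^i)$. We suppose that $h$ is symmetric in the pairs, and is unchanged when the two entries of all pairs are exchanged. For $x,y\in\mathcal X^n$ set
$$U(x,y)=\binom nd^{-1}\sum_{i_1<\dots<i_d}h(o_{i_1},\dots,o_{i_d}).$$
This is the unbiased estimator of the functional $\theta(\pi)=\int h\,d\pi^{\otimes d}$ of a bivariate law $\pi$. We study the matrix
$$K=\big(U(x_a,x_b)\mathbf 1(a\neq b)\big)_{a,b=1}^p .$$
For rank statistics the omitted diagonal is a constant.

Let $h_j$ be the canonical Hoeffding projections of $h$ under $\mu\otimes\mu$ [16]. Let $r$ be the least $j\ge1$ with $h_j\ne0$. The statistic is called degenerate if $r\ge2$.

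**Assumption 1.1.**

(a) Under $(\mu\otimes\mu)^{\otimes d}$, the kernel $h$ is nonconstant and has moments of all orders.

(b) Let $\mu_1,\mu_2$ be any probability measures with bounded densities with respect to $\mu$. If $o_1,\dots,o_d$ are independent with law $\mu_1\otimes\mu_2$, then $\mathbb E[h\mid o_1,\dots,o_{r-1}]=0$.

Condition (b) says that $\theta$ measures dependence: it vanishes to order $r$ at independence, whatever the margins are. Here are three classes of examples.

* *Rank correlations.* Every nonconstant kernel that depends only on ranks, and has mean zero under independence, satisfies Assumption 1.1 for continuous $\mu$. Indeed, the probability integral transform reduces (b) to uniform margins. Kendall's tau has $r=1$. The statistics $D$, $R$ and $\tau^*$ have $r=2$; see [13].
* *Distance covariance* [21] *and its kernel versions.* Here $\theta(\pi)=\iint \mathsf d(x,x')\mathsf d(y,y')\,d\bar\pi(x,y)\,d\bar\pi(x',y')$, where $\bar\pi=\pi-\pi_1\otimes\pi_2$ and $\mathsf d$ is a symmetric function with all moments. As $\theta$ is quadratic in $\bar\pi$, (b) holds with $r=2$, provided the doubly centered version $\tilde{\mathsf d}$ of $\mathsf d$ is nonzero.
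* *Generalized covariances* $\theta(\pi)=\int g\,d\bar\pi$, with $g$ symmetric. Every nonzero, symmetric, doubly centered function with all moments arises as $h_1$ in this way.

Some condition like (b) is needed. If $\theta(\pi)$ is the product of the two marginal means and $\mu$ is centered, then $K$ is dominated by a matrix of rank one.

### 1.2. Motivation

Bao [4] proved the Tracy–Widom law for the largest eigenvalue of the Kendall matrix when $p\asymp n$, and treated Spearman's rho in [5]. One motivation was to test independence against alternatives that are uncorrelated but dependent. He also pointed to general high-dimensional U-statistics as an unexplored subject. The two issues are linked. Kendall's and Spearman's coefficients vanish for many dependent laws, and the classical U-statistics that are consistent against general alternatives are degenerate.

For degenerate rank correlations, the largest entry of $K$ was analyzed by Drton, Han and Shi [13], and the global spectral law by Dong, Han and Yao [12]. We know of no result on their extreme eigenvalues. For the related inner-product kernel matrices, the global law and the limit of the norm go back to [11] and [15].

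Recently Chen and Lyu [10] and Ma, Fan and Misiakiewicz [18] proved edge universality for sample covariance matrices whose data vectors have dimension comparable to their number and have optimally concentrated quadratic forms. Both papers build on the local law of [14]. Their theorems do not apply to $K$, for three reasons.

1. In general $U$ is an indefinite kernel of infinite rank, so $K$ is not a Gram matrix.
2. When the leading Hoeffding term is a Gram matrix, as for $D$, its vectors $(g(x^i,x^j))_{i<j}$ have dimension $\binom n2$ and violate the concentration hypothesis. For example, the form $\sum_i(\sum_{j\ne i}g(x^i,x^j))^2$ fluctuates on the scale $n^2$, while its matrix has Hilbert–Schmidt norm of order $n^{3/2}$.
3. The higher Hoeffding terms have relative size $n^{-1/2}$. For $p\asymp n$ this exceeds the Tracy–Widom scale $p^{-2/3}$.

Our aim is to treat all kernels satisfying Assumption 1.1 at once.

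### 1.3. Global behavior of the spectrum

The Kendall matrix follows an affine image of the Marchenko–Pastur law [3], and so does a family of generalized correlation matrices [6]. For rank correlations with $r=2$ whose projection $h_2$ factorizes, the limit is a semicircle law [12]. The following description contains both cases.

Regard $\binom dr h_r$ as an integral kernel from the variables $(y^1,\dots,y^r)$ to the variables $(x^1,\dots,x^r)$. It defines a self-adjoint Hilbert–Schmidt operator on $L^2(\mu^{\otimes r})$. Let $\alpha_1,\alpha_2,\dots$ be its nonzero eigenvalues, with orthonormal eigenfunctions $\varphi_j$. Set
$$c_n=p\Big/\binom nr,\qquad f_n(\omega)=\omega+\sum_j\frac{\alpha_j^2}{\omega-\sqrt{c_n}\,\alpha_j}.$$
We assume that $c_n\to c$, and write $f$ for the limit of $f_n$. If $r\ge2$, then $c=0$. It follows from Propositions 3.1 and 4.1 below that the limiting spectral law of $c_n^{-1/2}K$ has Stieltjes transform $-1/\omega(z)$, where $f(\omega(z))=z$.

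We exclude a single case, by assuming that
$$\text{some }\alpha_j\text{ is positive, or the number of the }\alpha_j\text{ exceeds }c. \tag{1.2}$$
This is automatic for $r\geq2$. If (1.2) fails, the limiting law ends on the right in an atom or a hard edge. Under (1.2), the function $f$ has a unique critical point $\omega_\infty$ to the right of $t_\infty=\sqrt c\max(0,\sup_j\alpha_j)$. The largest critical point $\omega_n$ of $f_n$ converges to it. Put
$$s_n=\big(\omega_n^4f_n''(\omega_n)/2\big)^{1/3}.$$

### 1.4. Main results

Eigenvalues are listed in decreasing order. Let $\mathcal A_1>\mathcal A_2>\cdots$ be the points of the Airy$_1$ point process, which is the edge limit of the GOE. Thus $\mathcal A_1$ has the law $\mathrm{TW}_1$.

**Theorem 1.2 (Edge universality for U-statistics).** *Suppose that (1.1), Assumption 1.1 and (1.2) hold. For every fixed $l$,*
$$\Big(\frac{p^{2/3}}{s_n}\Big(\frac{\lambda_i(K)}{\sqrt{c_n}}-f_n(\omega_n)\Big)\Big)_{i\le l}\Longrightarrow(\mathcal A_i)_{i\le l}.$$

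**Corollary 1.3.** *If there is only one eigenvalue $\alpha_j=\alpha$, and $\alpha>0$, then*
$$p^{2/3}\,\frac{\alpha^{-1}\lambda_1(K)-2\sqrt{c_n}-c_n}{\sqrt{c_n}\,(1+\sqrt{c_n})^{4/3}}\Longrightarrow \mathrm{TW}_1 .$$
*This holds with $c_n=p/\binom n2$ and $\alpha=\frac13,\,1,\,\frac35$ for $D,\,R,\,\tau^*$ respectively, normalized as in [12, 13], for arbitrary continuous margins. It holds with the same $c_n$ and $\alpha=\mathbb E\tilde{\mathsf d}(w_1,w_2)^2$ for the unbiased estimator of the squared distance covariance.*

Kendall's tau has $c_n=p/n$ and $\alpha=\frac23$, which recovers the limit theorem of [4]. In the degenerate examples, the term $c_n$ in the centering is invisible in the semicircle law. It cannot be dropped: for $p\asymp n$ it exceeds the fluctuations by a factor of order $n^{1/6}$.

We deduce Theorem 1.2 from a result on general functions of two samples. Let $x=(x^1,\dots,x^n)$ have independent coordinates, where now $n=n(p)$ is arbitrary. Let $y,x_1,\dots,x_p$ be independent copies of $x$, and let $k=k_p$ be a real, symmetric, square integrable function of $(x,y)$. On $L^2$ of the law of $x$, write $\langle g,g'\rangle=\mathbb Eg(x)g'(x)$ and $k_x=k(x,\cdot)$. Define
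$$H=\big(k(x_a,x_b)\mathbf 1(a\ne b)\big)_{a,b=1}^p,\qquad (Tg)(x)=p\langle k_x,g\rangle,$$
$$\Phi(\omega)=\omega+\frac1p\operatorname{Tr}\frac{T^2}{\omega-T},\qquad t_+=\max(0,\sup\operatorname{spec}T).$$
Let $\Delta_iF$ be the change in $F(x)$ when $x^i$ is replaced by an independent copy $\tilde x^i$.

**Assumption 1.4.** There is a constant $C$ such that, for all $q\ge1$, $\varepsilon>0$ and sufficiently large $p$:

(i) $\mathbb E[k(x,y)\mid x]=0$.

(ii) $\big\|\sum_i|\Delta_ik(x,y)|^2\big\|_q\le p^{-1+\varepsilon}$.

(iii) $\big\|\sup_{\|g\|\le1}\sum_i|\langle\Delta_ik_x,g\rangle|^2\big\|_q\le p^{-2+\varepsilon}$.

(iv) $\|T\|+p^{-1}\operatorname{Tr}T^2\le C$, and $\Phi'(\omega_+)=0$ for some $\omega_+\ge t_++C^{-1}$.

**Theorem 1.5.** *Under Assumption 1.4, put $\lambda_+=\Phi(\omega_+)$ and $s_+=(\omega_+^4\Phi''(\omega_+)/2)^{1/3}$. For every fixed $l$,*
$$\big(p^{2/3}s_+^{-1}(\lambda_i(H)-\lambda_+)\big)_{i\le l}\Longrightarrow(\mathcal A_i)_{i\le l}.$$

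We do not treat $p\gg n$. Unlike [4], we do not give a rate of convergence.

### 1.5. Proof strategy

The proof in [4] also starts from the Hoeffding decomposition, and compares $K$ with the covariance matrix formed by its linear part. A degenerate statistic has no linear part. We work instead with the whole kernel and its operator $T$.

The first step concerns the vector $(k(x,x_b))_{b\le p}$, which is a row of the matrix itself. For typical $x_1,\dots,x_p$, its quadratic forms are optimally concentrated, although those of the underlying feature vectors are not. The reason is that its discrete Jacobian in $x$ has conditionally independent rows, and therefore has small operator norm.

The conditional covariance of this vector is another kernel matrix, so the Schur complement formula does not close. We close it by applying $(1+mT)^{-1}$ to the kernel, where $m$ is the empirical Stieltjes transform. This adapts a classical device for covariance matrices; see [1]. It gives the exact identity (4.7). A continuity argument as in [19] and a recursive moment estimate as in [17] then yield a local law.

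For the last step we follow the route taken in [18] for covariance matrices. We verify the loop equations which, by a theorem of Bourgade and Huang [9], characterize the Airy$_1$ process. As in [18], this requires control of eigenvector overlaps and of a fourth cumulant, and the same equations give tightness. We obtain the overlaps by a convexity argument of Hellmann–Feynman type, using that Assumption 1.4 is stable under perturbations of the kernel. We control the cumulant by one Schur complement step applied to a nonnegative quantity.

### 1.6. Notation and organization

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For matrices and operators, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ are the operator, Hilbert–Schmidt and trace norms. The pairing $\langle\cdot,\cdot\rangle$ and covariances are bilinear. The symbol $\mathbb E_a$ denotes integration over $x_a$.

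An event has *high probability* if its complement has probability $O(p^{-D})$ for every $D$. As in [4], $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le p^\varepsilon Y$ with high probability, for every $\varepsilon>0$. All variables below have polynomially bounded moments, so such bounds pass to expectations. They are also Lipschitz in the spectral parameter, with polynomial constants. By a lattice argument, our bounds therefore hold for all values of that parameter simultaneously.

Section 2 gives the application to testing. Section 3 reduces Theorem 1.2 to Theorem 1.5 and proves the large deviation estimates. The local law is in Section 4, the eigenvector estimates are in Section 5, and the loop equations are in Section 6. Section 7 completes the proofs.

## 2. Application to independence testing

By Theorem 1.2, the test that rejects for large $\lambda_1(K)$ can be calibrated by $\mathrm{TW}_1$. It is distribution-free for rank kernels. We now determine its power against one dependent pair, an alternative that was examined by simulation in [4].

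Suppose that $(w_1,w_2)$ has a law $\pi_n$ with both margins equal to $\mu$, and is independent of the i.i.d. variables $w_3,\dots,w_p$. Assume that
$$\pi_n\to\pi\ \text{ in total variation},\qquad c_n^{-1/2}K_{12}\to\vartheta\in\mathbb R\ \text{ in probability}. \tag{2.1}$$
Define
$$\varrho_j=\int\varphi_j(x^1,\dots,x^r)\varphi_j(y^1,\dots,y^r)\,d\pi^{\otimes r},\qquad \chi(\omega)=\vartheta+\sum_j\frac{\alpha_j^2\varrho_j}{\omega-\sqrt c\,\alpha_j}.$$
The following is a transition of the Baik–Ben Arous–Péché type [2].

**Theorem 2.1.** *Suppose that (1.1), Assumption 1.1, (1.2) and (2.1) hold.*

*(i) If $|\chi(\omega_\infty)|<\omega_\infty$, then $\lambda_1(K)$ has the same limit law as in Theorem 1.2. The asymptotic power of the test equals its level.*

*(ii) If $|\chi(\omega_\infty)|>\omega_\infty$, then $|\chi(\omega)|=\omega$ has a unique solution $\omega_*>\omega_\infty$, and $c_n^{-1/2}\lambda_1(K)\to f(\omega_*)>f(\omega_\infty)$ in probability. The power tends to one.*

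*Nondegenerate statistics.* Let $p/n\to c>0$. Fix a law $\pi$ with continuous margins, Kendall coefficient $\tau$ and Spearman coefficient $\rho$. The Kendall matrix has $\vartheta=\tau/\sqrt c$ and $\varrho_1=\rho$. Case (ii) therefore occurs exactly when
$$\big|\tfrac32\tau+\sqrt c\,\rho\big|>\sqrt c+c .$$
For the U-statistic version of Spearman's rho we have $\alpha=1$, and the condition is $|\rho|>\sqrt c$. When $w_1=w_2$, the two conditions read $c<\frac32$ and $c<1$. This is in line with the gap observed in [4, Table 1] at $c=\frac23$, where the Kendall test has power $99.8\%$ and the Spearman test about $40\%$.

*Degenerate statistics.* Let $r=2$ and $p\asymp n$, let $h$ be bounded, and let $\pi=\mu\otimes\mu$. The first projection of $h$ under $\pi_n$ tends to zero in $L^2(\pi_n)$, so $\operatorname{Var}K_{12}=o(c_n)$. Hence $\vartheta=\lim c_n^{-1/2}\theta(\pi_n)$ and $\varrho_j=0$. For $D$, $R$ and $\tau^*$, the transition is at $\theta(\pi_n)\sim\alpha\sqrt{2p}/n$. These tests thus detect dependence of vanishing strength, whether or not it is monotone.

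## 3. Hoeffding decomposition and large deviation

### 3.1. Hoeffding decomposition

**Proposition 3.1.** *Under the hypotheses of Theorem 1.2, the kernel $k=c_n^{-1/2}U$ satisfies Assumption 1.4. Moreover $\lambda_+=f_n(\omega_n)+O(n^{-1})$ and $s_+=s_n+O(n^{-1})$.*

*Proof.* The Hoeffding decomposition reads
$$k=\sum_{j=r}^db_j\sum_{|I|=j}h_j(o_I),\qquad b_j=c_n^{-1/2}\binom dj\binom nj^{-1}\asymp p^{-1/2}n^{r/2-j}.$$
Write $k=\hat k+\bar k$, where $\hat k$ is the term $j=r$. Correspondingly write $T=\widehat T+\overline T$.

*Step 1: consequences of Assumption 1.1(b).* Take $\mu_1=(1+tg)\mu$ and $\mu_2=\mu$, with $g$ bounded and centered. The coefficient of $t$ in (b) gives
$$\int h_r\big(o_1,\dots,o_{r-1},(x,y)\big)g(x)\,\mu(dx)\mu(dy)=0 .$$
The same holds for constant $g$. By symmetry, integrating $h_r$ over *any one* of its $2r$ arguments in $\mathcal X$ gives zero. Hence the functions $\varphi_j(x^I)$, $|I|=r$, are orthonormal. They span the closure of the range of $\widehat T$, and their eigenvalues are $\sqrt{c_n}\alpha_j$. Thus
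$$f_n(\omega)=\omega+p^{-1}\operatorname{Tr}\widehat T^2(\omega-\widehat T)^{-1}. \tag{3.1}$$

Next let $\mathsf S$ be the projection onto the permutation invariant functions of $x$. It commutes with $T$. For bounded probability densities $g_1,g_2$, the number $\langle g_1^{\otimes n},Tg_2^{\otimes n}\rangle$ is a multiple of $\theta(g_1\mu\otimes g_2\mu)=0$. By polarization, such tensor powers span a dense subspace of the range of $\mathsf S$. Therefore
$$T\mathsf S=\mathsf ST=0. \tag{3.2}$$
In particular $T1=0$, which is (i).

*Step 2: conditions (ii) and (iii).* Suppose that $g_I(o_I)$, $|I|\le d$, are canonical functions. Iterating Burkholder's inequality gives $\|\sum g_I\|_q^2\le C_{q,d}\sum\|g_I\|_q^2$ for $q\geq2$. Consequently
$$\|\Delta_i\hat k\|_q^2\lesssim\frac1{pn},\qquad\|\Delta_i\bar k\|_q^2\lesssim\frac1{pn^2},\qquad\|\overline T\|_{\rm HS}^2\lesssim\frac pn. \tag{3.3}$$
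This proves (ii).

For $\bar k$, the supremum in (iii) is at most $\sum_i\|\Delta_i\bar k_x\|^2$. Its $L^q$ norm is $O(1/(pn))=O(p^{-2})$.

For $\hat k$, Step 1 shows that terms with different $I$ are orthogonal as functions of $y$. So for a unit vector $(a_i)$,
$$\Big\|\sum_ia_i\Delta_i\hat k_x\Big\|^2=b_r^2\sum_I\Big\|\sum_{i\in I}a_i\Delta_ih_r(o_I)\Big\|_{L^2(y)}^2\le r\max_i\|\Delta_i\hat k_x\|^2 .$$
By (3.3), the right side has $L^q$ norm $O(p^{-1}n^{-1+\varepsilon})$ for every $\varepsilon>0$. Duality and (1.1) give (iii).

*Step 3: the top of the spectrum of $T$.* For $j>r$, take the Hoeffding decomposition of $h_j$ in its $2j$ separate arguments. Every component involves at least one entry of each pair. Hence $\bar k$ is a sum of boundedly many kernels
$$O(b_j)\sum_{\mathbf i,\mathbf i'}g(x^{\mathbf i},y^{\mathbf i'}),\qquad j>r. \tag{3.4}$$
Here $g$ is fixed and canonical in each argument. The tuples $\mathbf i,\mathbf i'$ are injective and have lengths $s,s'$. The sum is over all pairs with a prescribed pattern of $u=s+s'-j$ coincidences.

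Canonical functions of different sets of coordinates are orthogonal. Each $\mathbf i$ has $O(n^{s'-u})$ partners, and each $\mathbf i'$ has $O(n^{s-u})$. By Schur's test, the sum in (3.4) defines an operator of norm $O(n^{(s+s')/2-u})$. This is $O(n^{(j-1)/2})$ if $u\ge1$.

If $u=0$, write the sum as the sum over all pairs of injective tuples, minus the sums with coincidences. The first is annihilated by $1-\mathsf S$. The others have norm $O(n^{j/2-1})$.

Since $pb_jn^{(j-1)/2}\lesssim\sqrt p/n$ for $j>r$, (3.2) gives
$$\|T-(1-\mathsf S)\widehat T(1-\mathsf S)\|\lesssim\sqrt p/n .$$
Thus $T$ is bounded and $t_+\le t_\infty+o(1)$. Also $p^{-1}\operatorname{Tr}T^2=\sum\alpha_j^2+O(n^{-1})$.

*Step 4: the function $\Phi$.* Let $\omega$ range over a compact subset of $\mathbb C\setminus(-\infty,t_\infty]$. Put $Y=\widehat T(\omega-\widehat T)^{-1}$. The identity $t^2/(\omega-t)=\omega^2/(\omega-t)-\omega-t$ and the resolvent expansion give
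$$\frac{T^2}{\omega-T}-\frac{\widehat T^2}{\omega-\widehat T}=\big(Y\overline T+\overline TY+Y\overline TY\big)+(1+Y)\overline T(\omega-T)^{-1}\overline T(1+Y). \tag{3.5}$$
The last term has trace norm $O(p/n)$ by (3.3). The bracket has trace norm $O(p/\sqrt n)$. Its trace is $\operatorname{Tr}\overline T(2Y+Y^2)$, which is zero. Indeed, the kernel of $2Y+Y^2$ is a sum of functions of $r$ pairs $o_i$, and these are orthogonal to $\bar k$.

By (3.1), $\Phi=f_n+O(n^{-1})$ in a complex neighborhood of $\omega_\infty$. Cauchy's estimates and $f''(\omega_\infty)>0$ now give (iv) and the remaining assertions. ∎

From here to the end of Section 6 we use only Assumption 1.4.

### 3.2. Large deviation estimates

We use two known inequalities, for $q\ge2$. The moment inequality of Boucheron, Bousquet, Lugosi and Massart [8] implies that
$$\|F-\mathbb EF\|_q\le C_q\Big\|\Big(\sum_i|\Delta_iF|^2\Big)^{1/2}\Big\|_q \tag{3.6}$$
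for any function $F$ of independent variables. For independent random vectors $\xi_1,\dots,\xi_p$ of any dimension,
$$\Big\|\,\big\|\sum_b\xi_b\xi_b^*\big\|\,\Big\|_q\le2\Big\|\sum_b\mathbb E\xi_b\xi_b^*\Big\|+C_q\log p\,\big\|\max_b\|\xi_b\|^2\big\|_q . \tag{3.7}$$
This follows from symmetrization and Rudelson's lemma [20], applied in the span of the $\xi_b$.

For a deterministic bounded operator $B$ on $L^2$, define
$$\ell_B(x,y)=p\langle k_x,Bk_y\rangle,\qquad L_B=\big(\ell_B(x_a,x_b)\big)_{a,b=1}^p .$$
The diagonal of $L_B$ is retained. We call $\gamma k+\ell_B$ a *derived kernel* if $|\gamma|+\|B\|=O(1)$.

**Proposition 3.2.** *Derived kernels satisfy (i)–(iii) of Assumption 1.4. If $\|B\|=O(1)$, then*
$$\|H\|+\|L_B\|\prec1,\qquad\ell_B(x,x)=p^{-1}\operatorname{Tr}BT^2+O_\prec(p^{-1/2}). \tag{3.8}$$
*Let $k',k''$ be derived kernels, and put $\mathbf v'(x)=(k'(x,x_b))_{b\le p}$ and $\mathbf v''(x)=(k''(x,x_b))_{b\le p}$. For each $q\geq 2$ there is a function $\Gamma\prec1$ of $x_1,\dots,x_p$ such that, for all matrices $A$,*
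$$\big\|\,\|A\mathbf v'(x)\|\,\big\|_q\le\frac{\Gamma\|A\|_{\rm HS}}{\sqrt p},\qquad\big\|(1-\mathbb E)\,\mathbf v'(x)^\top A\mathbf v''(x)\big\|_q\le\frac{\Gamma\|A\|_{\rm HS}}p. \tag{3.9}$$
*Here the norms and the expectation are conditional on $x_1,\dots,x_p$. In (3.9) one may replace $\mathbf v''(x)$ by $\mathbf v''(x')$, if $x'$ has the law of $x$ and the pairs $(x^i,x'^i)$ are independent of each other and of $x_1,\dots,x_p$.*

*Proof.* By (3.6) and (i)–(iii),
$$\|k(x,y)\|_q\prec p^{-1/2},\qquad\|\langle k_y,g\rangle\|_q\prec p^{-1}\|g\|. \tag{3.10}$$
Integrating over $y$, we also have $\|k_x\|^2+\sum_i\|\Delta_ik_x\|^2\prec p^{-1}$.

The kernel $\ell_B$ is centered in each variable. It satisfies (iii) because $\ell_B(x,\cdot)=TB^\top k_x$. By (3.10), the $L^{q}$ norm of $\Delta_i\ell_B(x,y)$ in $y$ is $O_\prec(\|\Delta_ik_x\|)$. Minkowski's inequality then gives (ii).

Next, $\mathbb E\ell_B(x,x)=p^{-1}\operatorname{Tr}BT^2$. By (iii),
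$$\sum_i|\Delta_i\{\ell_B(x,x)\}|^2\prec p^2\Big(p^{-2}\|k_x\|^2+\big(\sum_i\|\Delta_ik_x\|^2\big)^2\Big)\wedge p^2\Big(p^{-2}\|k_x\|^2+p^{-2}\sum_i\|\Delta_ik_x\|^2\Big),$$
where the second bound uses $\max_i\|\Delta_ik_x\|^2\prec p^{-2}$, again from (iii). That second bound is $O_\prec(p^{-1})$, so (3.6) gives the second estimate in (3.8).

Now consider the matrix $J'=(\Delta_ik'(x,x_b))_{b,i}$. Given $x$ and $\tilde x$, its rows are independent. By (ii), their squared norms are $O_\prec(p^{-1})$. By (iii), their second moment matrix has norm $O_\prec(p^{-2})$. Hence (3.7) gives
$$\|J'\|\prec p^{-1/2}.$$
The same bound holds for the $L^q$ norm of $\|J'\|$ conditional on $x_1,\dots,x_p$, and for the matrix $J''$ built from $k''$.

For a vector $\mathbf a$ we have $\sum_i|\Delta_i\,\mathbf a^\top\mathbf v'|^2\le\|J'\|^2\|\mathbf a\|^2$. Applying (3.6) to each row of $A$ proves the first bound in (3.9). The second follows from the first, from (3.6), and from
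$$\Big(\sum_i|\Delta_i(\mathbf v'^\top A\mathbf v'')|^2\Big)^{1/2}\le\|J'\|\|A\mathbf v''\|+\|J''\|\|A^\top\mathbf v'\|+\|J'\|\|J''\|\|A\|_{\rm HS}.$$
For a coupled pair $(x,x')$, the same proof applies with $\Delta_i$ resampling the $i$-th pair.

For $B=\mathrm{Id}$ and $k'=k$, we have $\mathbf a^*L_{\rm Id}\mathbf a=p\,\mathbb E_x|\mathbf a^\top\mathbf v'(x)|^2$. So (3.9) gives $\|L_{\rm Id}\|\prec1$. The Cauchy–Schwarz inequality gives $\|L_B\|\le\|B\|\|L_{\rm Id}\|$.

Finally, $H$ is four times the average of its blocks $H_{I,I^c}$ over all subsets $I$, each block being extended by zeros. Given $(x_a)_{a\in I}$, the columns of such a block are independent. Their squared norms are $O_\prec(1)$, and their second moment matrix is a submatrix of $p^{-1}L_{\rm Id}$. By (3.7) and Minkowski's inequality, $\|H\|\prec1$. ∎

## 4. Local law near the edge

### 4.1. The deterministic equation

Let $\nu=p^{-1}\sum_jt_j^2\delta_{t_j}$, where the $t_j$ are the eigenvalues of $T$. Then $\Phi(\omega)=\omega+\int(\omega-t)^{-1}\nu(dt)$. By (iv), $\Phi$ is convex on $(t_+,\infty)$, and $\omega_+\asymp\Phi''(\omega_+)\asymp1$.

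For $z=E+i\eta\in\mathbb C^+$, the equation $\Phi(\omega)=z$ has a unique solution $\omega=\omega(z)$ in $\mathbb C^+$, and it is analytic in $z$ [7]. Taking imaginary parts gives $\operatorname{Im}\omega\,(1-\int|\omega-t|^{-2}d\nu)=\eta$. Hence
$$\operatorname{Im}\omega\ge\eta,\qquad|\omega-z|\le C,\qquad|\Phi'(\omega)|\ge\eta/\operatorname{Im}\omega. \tag{4.1}$$
In particular $\underline m=-1/\omega$ is the Stieltjes transform of a probability measure. Put $m_+=-1/\omega_+$.

By (3.8), there is a deterministic $D_p\to\infty$ with $D_p\prec1$ such that $\|H\|\le D_p$ with high probability. For a small constant $c_1>0$ set
$$\mathcal D=\{z:\lambda_+-c_1\le E\le D_p,\ p^{-3/4}\le\eta\le D_p\},\qquad\sigma=\min(1,|z-\lambda_+|^{1/2}).$$
On $\mathcal D$ we have
$$\operatorname{dist}(\omega,(-\infty,t_+])\gtrsim1,\quad|\Phi'(\omega)|\asymp\sigma,\quad|\underline m-m_+|\lesssim\sigma,\quad\operatorname{Im}\underline m\lesssim\frac\eta\sigma\ \text{ if }E\ge\lambda_+. \tag{4.2}$$
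To see this, consider three regions. Near $\lambda_+$, local inversion expresses $\omega-\omega_+$ as a real power series in $\sqrt{z-\lambda_+}$, whose first coefficient is positive and of order one. For $E-\lambda_+\gtrsim1$ and small $\eta$, apply the inverse function theorem at the real solution $\omega(E)>\omega_+$. For $\eta\gtrsim1$, use (4.1).

For complex $\zeta$ define
$$R_\zeta=(1+\zeta T)^{-1},\qquad\phi(\zeta)=\int\frac{\nu(dt)}{1+\zeta t},\qquad P(\zeta)=1+z\zeta+\zeta^2\phi(\zeta)=\zeta\big(z-\Phi(-1/\zeta)\big).$$
By (4.2), for a small constant $c_2>0$, the operator $R_\zeta$ is uniformly bounded on the disc $|\zeta-\underline m|\le3c_2$. So are $P''$ and $P'''$. Moreover
$$P(\underline m)=0,\qquad P'(\underline m)=\omega\Phi'(\omega),\qquad\tfrac12P''(m_+)=\beta:=\int\frac{\nu(dt)}{(1+m_+t)^3}=\frac{s_+^3}{\omega_+}\asymp1. \tag{4.3}$$

### 4.2. The local law

Let $G=(H-z)^{-1}$, $m=p^{-1}\operatorname{Tr}G$, and
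$$\Psi=\sqrt{\frac{\operatorname{Im}\underline m}{p\eta}}+\frac1{p\eta}+\frac1{\sqrt p}.$$
Note that $\Psi$ is nonincreasing in $\eta$.

**Proposition 4.1.** *We have $(\lambda_1(H)-\lambda_+)_+\prec p^{-2/3}$. Uniformly on $\mathcal D$, and for any deterministic $B$ with $\|B\|=O(1)$,*
$$\max_a|G_{aa}-\underline m|\prec\Psi,\qquad\frac1p\operatorname{Tr}GL_B=-\frac1p\operatorname{Tr}\Big(B\frac{T^2}{\omega-T}\Big)+O_\prec(\Psi). \tag{4.4}$$

We first set up the identities used in the proof and in later sections. Let $G^{(a)}$ be the resolvent of $H$ with row and column $a$ removed, extended by zeros. Let $m^{(a)}=p^{-1}\operatorname{Tr}G^{(a)}$. Let $\mathbf v_a$ be the $a$-th column of $H$, and $\mathbf u_a=\mathbf e_a-G^{(a)}\mathbf v_a$. The Schur complement formula and the Ward identity give
$$\frac1{G_{aa}}=-z-\mathbf v_a^\top G^{(a)}\mathbf v_a,\quad G\mathbf e_a=G_{aa}\mathbf u_a,\quad G-G^{(a)}=G_{aa}\mathbf u_a\mathbf u_a^\top,\quad|G_{aa}|\|\mathbf u_a\|^2\le\frac1\eta. \tag{4.5}$$

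Write $L^\zeta=L_{R_\zeta}$. Consider the derived kernel $k^\zeta=k-\zeta\ell_{R_\zeta}$, for which $k^\zeta_y=R_\zeta k_y$. Let $\mathbf v_a^\zeta=(k^\zeta(x_a,x_b)\mathbf 1(b\ne a))_b$. Then
$$\mathbb E_a\,\mathbf v_a^\top G^{(a)}\mathbf v_a^\zeta=p^{-1}\operatorname{Tr}G^{(a)}L^\zeta,\qquad\mathbb E_aL^\zeta_{aa}=\phi(\zeta).$$
Define
$$Z_a^\zeta=(1-\mathbb E_a)\big(\mathbf v_a^\top G^{(a)}\mathbf v_a^\zeta+\zeta L_{aa}^\zeta\big).$$
Let $\widehat\Psi$ be $\Psi$ with $m$ in place of $\underline m$. By (4.5), $p^{-1}\|G^{(a)}\|_{\rm HS}\le\widehat\Psi$. Proposition 3.2 therefore gives
$$|Z_a^0|+|Z_a^\zeta|+|\partial_\zeta Z_a^\zeta|+p^{-1/2}\|\mathbf u_a\|\prec\widehat\Psi,\qquad\|L^\zeta\|+\|\partial_\zeta L^\zeta\|\prec1. \tag{4.6}$$
By Cauchy's formula on the circle $|\zeta-\underline m|=3c_2$, these bounds hold simultaneously for $|\zeta-\underline m|\le2c_2$. So $\zeta$ may be random.

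The $a$-th column of $H-\zeta L^\zeta$ is $\mathbf v_a^\zeta-\zeta L_{aa}^\zeta\mathbf e_a$. Hence
$$\big(G(H-\zeta L^\zeta)\big)_{aa}=-G_{aa}\big(\zeta\phi(\zeta)+p^{-1}\operatorname{Tr}G^{(a)}L^\zeta+Z_a^\zeta\big).$$
Also $G_{aa}\operatorname{Tr}G^{(a)}L^\zeta=G_{aa}\operatorname{Tr}GL^\zeta-(GL^\zeta G)_{aa}$. Average over $a$ and set $\zeta=m$. The two terms containing $\operatorname{Tr}GL^m$ cancel. Whenever $|m-\underline m|\le2c_2$, we obtain
$$P(m)=\frac1{p^2}\operatorname{Tr}G^2L^m-\frac1p\sum_aG_{aa}Z_a^m. \tag{4.7}$$

*Proof of Proposition 4.1.* Put $\Lambda=|m-\underline m|$.

*Step 1: stability.* Take $c_2$ small. If $\Lambda\le c_2$, Taylor's formula with (4.2) and (4.3) gives
$$\sigma\Lambda\lesssim|P(m)|+\Lambda^2,\qquad\Lambda^2\lesssim|P(m)|+\sigma\Lambda.$$
The second inequality is trivial unless $\sigma$ is small, and then $|P''(\underline m)|\asymp1$.

Suppose that $\Lambda\le c_2$ and $|P(m)|\le\delta$ on the vertical segment from $z$ to $E+iD_p$. Suppose also that $\delta/\sigma^2$ is nonincreasing in $\eta$ and is $o(1)$ at the top. Then
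$$\Lambda(z)\lesssim\min(\delta/\sigma,\sqrt\delta). \tag{4.8}$$
Indeed, at the top $\Lambda\le2/D_p$ and $\sigma=1$. While $\delta/\sigma^2$ is small, the first inequality forbids $C\delta/\sigma<\Lambda<\sigma/C$. Continuity then gives $\Lambda\lesssim\delta/\sigma$. Once $\delta\gtrsim\sigma^2$, the second inequality gives $\Lambda\lesssim\sqrt\delta$.

*Step 2: a weak law.* By (4.5) and (4.6),
$$1/G_{aa}=-z-p^{-1}\operatorname{Tr}GL^0+O_\prec(\widehat\Psi).$$
The main term does not depend on $a$. So on the event $\max_a|G_{aa}-\underline m|\le c_2$, using also (4.7),
$$\max_a|G_{aa}-m|+|P(m)|\prec\widehat\Psi\lesssim p^{-1/8}. \tag{4.9}$$
This event holds at $\eta=D_p$. As long as it holds while $\eta$ decreases, (4.8) with $\delta=p^{-1/9}$ improves it to $\max_a|G_{aa}-\underline m|\lesssim p^{-1/18}$. By continuity, this bound and (4.9) hold on all of $\mathcal D$ with high probability.

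*Step 3: averaging.* Suppose that $\Lambda\prec\upsilon$ on $\mathcal D$, where $\upsilon$ is deterministic, nonincreasing in $\eta$, and $\Psi\le\upsilon\le1$. Put
$$\psi=\sqrt{\Psi\upsilon},\qquad\delta=\psi^{3/2}(\sigma+\upsilon)^{1/2}.$$
Then $\widehat\Psi\prec\psi\le\upsilon$ and $\psi^2\le\delta\lesssim\psi$. By (4.5) and (4.6), $m-m^{(a)}\prec\psi^2$.

Set $P=P(m)$, $P_a=P(m^{(a)})$ and $Y_a=m^{(a)}Z_a^{m^{(a)}}$. Each is defined to be zero if its argument, $m$ or $m^{(a)}$, is farther than $2c_2$ from $\underline m$. Then $P_a$ does not depend on $x_a$, and $\mathbb E_aY_a=0$. From (4.3), (4.6), (4.7) and (4.9),
$$P=-\frac1p\sum_aY_a+O_\prec(\psi^2),\qquad Y_a\prec\psi,\qquad P-P_a\prec(\sigma+\upsilon)\psi^2=\delta^2/\psi .$$
Since $\mathbb E[Y_aP_a^{q-1}\overline{P}{}_a^{\,q}]=0$, for every integer $q\geq1$ we get
$$\mathbb E|P|^{2q}\prec\delta\,\mathbb E|P|^{2q-1}+\delta^2\,\mathbb E(|P|+\delta)^{2q-2}.$$
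Young's and Markov's inequalities give $P\prec\delta$.

Now apply (4.8), treating the cases $\sigma\ge\upsilon$ and $\sigma<\upsilon$ separately. In both we get
$$\Lambda\prec\psi^{3/4}\upsilon^{1/4}=\Psi^{3/8}\upsilon^{5/8}.$$
Iterating from $\upsilon=1$ gives $\Lambda\prec\Psi$. With (4.9), this is the first estimate in (4.4). One more application, with $\upsilon=\Psi$, gives
$$\Lambda\prec\Psi^{3/2}\sigma^{-1/2}. \tag{4.10}$$

*Step 4: absence of outliers.* Fix a small $\varepsilon>0$ and let $\lambda_++p^{-2/3+\varepsilon}\le E\le D_p$. Put $\sigma_0=\min(1,\sqrt{E-\lambda_+})$ and $\eta=(\sigma_0p^{-1-\varepsilon})^{1/2}$. Then $z\in\mathcal D$, and
$$\operatorname{Im}\underline m\lesssim\frac{p^{-\varepsilon}}{p\eta},\qquad\Psi\lesssim\frac1{p\eta},\qquad p\eta\sigma\ge p^{\varepsilon/4}.$$
By (4.10), $\operatorname{Im}m\prec p^{-\varepsilon/8}/(p\eta)$. An eigenvalue at $E$ would force $\operatorname{Im}m\ge1/(p\eta)$. This proves the bound on $\lambda_1(H)$.

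*Step 5: the second estimate in (4.4).* We have $(GL_B)_{aa}=G_{aa}\big((L_B)_{aa}-\mathbf v_a^\top G^{(a)}L_B\mathbf e_a\big)$. The $\mathbb E_a$-mean of the last bilinear form is $p^{-1}\operatorname{Tr}G^{(a)}L_{BT}$. By Proposition 3.2 and the first estimate in (4.4),
$$p^{-1}\operatorname{Tr}GL_{B(1+\underline mT)}=\underline m\,p^{-1}\operatorname{Tr}BT^2+O_\prec(\Psi).$$
Replace $B$ by $BR_{\underline m}$ and use $\underline mR_{\underline m}=-(\omega-T)^{-1}$. ∎

## 5. Eigenvectors at the edge

Set $\eta_0=p^{-2/3+1/100}$ and $z_0=\lambda_++i\eta_0$. Let $\Pi$ be the spectral projection of $H$ onto $[\lambda_+-\eta_0,\lambda_++\eta_0]$. We show that, on the range of $\Pi$, a new row has nearly scalar covariance and a small fourth cumulant.

**Lemma 5.1.** *We have $\|\Pi(L^0-m_+^{-2})\Pi\|+\|\Pi(L^{m_+}-\beta)\Pi\|\prec\eta_0^{1/2}$.*

*Proof.* Let $\zeta\in\{0,m_+\}$ and
$$\beta_\zeta=\int\frac{\nu(dt)}{(1+\zeta t)(1+m_+t)^2}.$$
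Then $\beta_{m_+}=\beta$. Also $\beta_0=m_+^{-2}$, because $\Phi'(\omega_+)=0$.

For $\delta=\pm\eta_0^{1/2}$, consider the real symmetric derived kernel $k+\delta\ell_{R_\zeta}$. Its operator is $T+\delta T^2R_\zeta$. With $b(t)=(1+\zeta t)^{-1}$, its function $\Phi$ is
$$\Phi_\delta(\omega)=\omega+\int\frac{(1+\delta tb(t))^2}{\omega-t-\delta t^2b(t)}\,\nu(dt).$$
Since $\Phi''(\omega_+)\asymp1$, this kernel satisfies (iv), and hence all of Assumption 1.4. By convexity, its edge is at most
$$\Phi_\delta(\omega_+)=\lambda_++\delta\int b(t)\Big(\frac{\omega_+^2}{(\omega_+-t)^2}-1\Big)\nu(dt)+O(\delta^2)=\lambda_++\delta(\beta_\zeta-\phi(\zeta))+O(\eta_0).$$
By (3.8), its matrix is $H+\delta L^\zeta-\delta\phi(\zeta)$, up to an error of norm $O_\prec(\eta_0)$. Proposition 4.1, applied to this kernel, gives
$$\lambda_1(H+\delta L^\zeta)\le\lambda_++\delta\beta_\zeta+O_\prec(\eta_0).$$
For a unit vector $\mathbf q$ in the range of $\Pi$, the left side is at least $\lambda_+-\eta_0+\delta\,\mathbf q^*L^\zeta\mathbf q$. The two signs of $\delta$ give the lemma. ∎

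Condition on $x_1,\dots,x_p$, and regard $\xi_b=\sqrt p\,k_{x_b}$ as a random variable depending on $x$. Write $R=R_{m_+}$. For $B\in\{R,R^2,R^2T\}$, the kernel $(x,y)\mapsto(Bk_y)(x)$ is derived. Define the real tensor of joint cumulants
$$\kappa^B_{bcde}=\operatorname{cum}(B\xi_b,\xi_c,\xi_d,\xi_e),\qquad\kappa=\kappa^R .$$
It is linear in $B$ and symmetric in its last three indices. For matrices $A_1,A_2$, put $\kappa^B[A_1,A_2]=\sum\kappa^B_{bcde}(A_1)_{bc}(A_2)_{de}$. Then
$$\operatorname{Cov}\big((B\xi)^\top A_1\xi,\ \xi^\top A_2\xi\big)=\operatorname{Tr}A_1L^0(A_2+A_2^\top)L_B+\kappa^B[A_1,A_2]. \tag{5.1}$$
By Proposition 3.2, simultaneously for all $A_1,A_2$,
$$|\kappa^B[A_1,A_2]|\prec\|A_1\|_{\rm HS}\|A_2\|_{\rm HS}. \tag{5.2}$$

**Lemma 5.2.** *In the Euclidean norm on tensors, $\mathbb E\|\Pi^{\otimes4}\kappa\|^2\prec p^{-1/8}$.*

*Proof.* Let $A=\eta_0\operatorname{Im}G(z_0)$ and $A^{(b)}=\eta_0\operatorname{Im}G^{(b)}(z_0)$. Since $\Pi\le2A$, it suffices to bound $\mathbb E\langle\kappa,A^{\otimes4}\kappa\rangle$.

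At $z_0$, (4.2), (4.4) and (4.6) give $G_{bb}-m_+\prec\eta_0^{1/2}$ and $\|\mathbf u_b\|^2\prec\eta_0^{-1/2}$. Put $N_0=p\eta_0^{3/2}=p^{3/200}$ and $\mathbf y_b=-m_+A^{(b)}\mathbf v_b$. As $m_+$ is real, (4.5) yields
$$\|A\|\le1,\quad\|A\|_{\rm tr}\prec N_0,\quad\|A-A^{(b)}\|_{\rm tr}\prec\eta_0^{1/2},\quad\|\mathbf y_b\|\prec\eta_0^{3/4},\quad\|A\mathbf e_b-\mathbf y_b\|\prec\eta_0^{5/4}. \tag{5.3}$$

Write $[A_1,A_2,A_3,A_4]_B=\langle\kappa^B,(A_1\otimes A_2\otimes A_3\otimes A_4)\kappa\rangle$. This is symmetric in $A_2,A_3,A_4$. We need two bounds. By (5.2) and singular value decompositions,
$$|[A_1,A_2,A_3,A_4]_B|\prec\prod_i\|A_i\|_{\rm tr}. \tag{5.4}$$
For arbitrary vectors $\mathbf a_b$ and matrices $D_b$,
$$\sum_b\big|[\mathbf e_b\mathbf a_b^\top,D_b,A,A]_B\big|\prec\sqrt p\,N_0^2\max_b\|\mathbf a_b\|\|D_b\|. \tag{5.5}$$
To prove (5.5), expand both copies of $A$ in eigenvectors. For unit vectors $\mathbf q,\mathbf q'$, (5.2) gives
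$$\|\kappa(\mathbf a_b,\cdot,\mathbf q,\mathbf q')\|\prec\|\mathbf a_b\|,\qquad\sum_b\|\kappa^B(\mathbf e_b,\cdot,\mathbf q,\mathbf q')\|^2\prec1 .$$
Now apply the Cauchy–Schwarz inequality to the sum over $b$.

Take $B=R^2$. In the first slot of $[A,A,A,A]_B$, write $A=\sum_b\mathbf e_b(A\mathbf e_b)^\top$ and replace $A\mathbf e_b$ by $\mathbf y_b$. Then replace $A$ by $A^{(b)}$ in the other three slots. By (5.3) and (5.5), the first replacement costs $O_\prec(\sqrt p\,N_0^2\eta_0^{5/4})$, and so do the terms linear in $A-A^{(b)}$. By (5.4), the terms of higher degree cost $O_\prec(pN_0\eta_0^{7/4})$. Both quantities are at most $p^{-1/8}$. Thus
$$[A,A,A,A]_B=\sum_b[\mathbf e_b\mathbf y_b^\top,A^{(b)},A^{(b)},A^{(b)}]_B+O_\prec(p^{-1/8}).$$

The $b$-th summand depends on $x_b$ only through $B\xi_b$ and $\mathbf v_b$, and is linear in each. For $c\ne b$,
$$\mathbb E_b\big[k(x_b,x_c)\,B\xi_b\big]=p^{-1}BT\xi_c .$$
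Hence the $\mathbb E_b$-mean of that summand is $-m_+p^{-1}[A^{(b)},A^{(b)},A^{(b)},A^{(b)}]_{BT}$. By (5.4), restoring $A$ costs $O_\prec(\eta_0^{1/2}N_0^3)$ in total. We conclude that
$$\mathbb E\big\langle\kappa^B+m_+\kappa^{BT},\,A^{\otimes4}\kappa\big\rangle\prec p^{-1/8}.$$
Since $B(1+m_+T)=R$, the tensor $\kappa^B+m_+\kappa^{BT}$ equals $\kappa$. ∎

## 6. Loop equations

Let $\mathsf a_i=p^{2/3}s_+^{-1}(\lambda_i(H)-\lambda_+)$. For $w\notin\mathbb R$, put $z=\lambda_++s_+p^{-2/3}w$ and
$$S(w)=s_+p^{1/3}\big(m(z)-m_+\big)=\sum_i\frac1{\mathsf a_i-w}-s_+m_+p^{1/3}.$$
Given nonreal $w_1,\dots,w_l$, let $z_1,\dots,z_l$ be the corresponding points. Put $F=\prod_jS(w_j)$, and let $F_j$ be the same product without its $j$-th factor.

**Proposition 6.1.** *Fix $l\ge0$, and let $\varepsilon>0$ be small enough. Suppose that $w,w_1,\dots,w_l$ have modulus at most $p^\varepsilon$ and distance at least $p^{-\varepsilon}$ from $\mathbb R$. Then, uniformly,*
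$$\mathbb E\big[(S(w)^2+S'(w)-w)F\big]+2\sum_{j=1}^l\mathbb E\Big[F_j\sum_i\frac1{(\mathsf a_i-w)(\mathsf a_i-w_j)^2}\Big]=O(p^{-1/500}). \tag{6.1}$$

*Proof.* We write $O_*(Y)$ for $O_\prec(p^{C\varepsilon}Y)$, where $C$ depends only on $l$. By conjugation, the estimates of Section 4 hold in both half-planes. At $z$ and at each $z_j$,
$$|G_{aa}-m_+|+\widehat\Psi=O_*(p^{-1/3}),\qquad\|\mathbf u_a\|^2=O_*(p^{1/3}),\qquad m-m^{(a)}=O_*(p^{-2/3}).$$
In particular $S=O_*(1)$. We multiply (4.7) by $F$ and evaluate its three terms.

*The left side.* When $z=\lambda_+$, the function $P$ has a double zero at $m_+$. By (4.3),
$$P(m)=m_+(z-\lambda_+)+\beta(m-m_+)^2+O_*(p^{-1}). \tag{6.2}$$

*The trace term.* Put $A_0=G(z)$ and $A_j=p^{-2/3}G(z_j)^2$ for $j\ge1$. A superscript $(a)$ indicates that $G$ is replaced by $G^{(a)}$. For $j\geq0$,
$$\|A_j\|_{\rm HS}=O_*(p^{2/3}),\quad\|A_j-A_j^{(a)}\|_{\rm HS}=O_*(p^{1/3}),\quad\|A_j-\Pi A_j\Pi\|_{\rm HS}=O_*(p^{2/3-1/400}). \tag{6.3}$$
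The first two bounds follow from the Ward identity and (4.5). For the third, if $|\lambda-\lambda_+|\ge\eta_0$, then the distance from $\lambda$ to $z$ or $z_j$ is at least $|\lambda-z_0|/3$. Moreover $\|G(z_0)\|_{\rm HS}^2\prec p\eta_0^{-1/2}$.

By (4.6), (6.3) and Lemma 5.1,
$$p^{-2}\operatorname{Tr}G^2L^m=\beta p^{-2}\operatorname{Tr}G^2+O_*(p^{-2/3-1/400}). \tag{6.4}$$

*The fluctuation term.* Let $g_a=(-z-p^{-1}\operatorname{Tr}G^{(a)}L^0)^{-1}$, so that $1/G_{aa}=1/g_a-Z_a^0$. Then $g_a=m_++O_*(p^{-1/3})$. By (4.5) and (4.6),
$$G_{aa}=g_a+m_+^2Z_a^0+O_*(p^{-2/3}),$$
$$Z_a^m=Z_a^{m^{(a)}}+O_*(p^{-1})=Z_a^{m_+}+O_*(p^{-2/3}),$$
$$F=F^{(a)}+s_+m_+\sum_{j\geq1}F_j^{(a)}\,\mathbf v_a^\top A_j^{(a)}\mathbf v_a+O_*(p^{-2/3}).$$
The $Z$'s and the quadratic forms in the last line are $O_*(p^{-1/3})$. Multiplying the three expansions gives
$$FG_{aa}Z_a^m=F^{(a)}g_aZ_a^{m^{(a)}}+m_+^2\Big(F^{(a)}Z_a^0+s_+\sum_{j\ge1}F_j^{(a)}\,\mathbf v_a^\top A_j^{(a)}\mathbf v_a\Big)Z_a^{m_+}+O_*(p^{-1}).$$

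We set the first term equal to zero unless $|g_a-m_+|+|m^{(a)}-m_+|\le c_2$. This event has high probability and does not depend on $x_a$. So the first term has mean zero.

In the second term, the part of $Z_a^{m_+}$ coming from $L_{aa}^{m_+}$ contributes $O_*(p^{-5/6})$, by (3.8). What remains, after applying $\mathbb E_a$, are the covariances
$$\operatorname{Cov}_a\big(\mathbf v_a^\top A_0^{(a)}\mathbf v_a^{m_+},\ \mathbf v_a^\top A_j^{(a)}\mathbf v_a\big)=\frac1{p^2}\Big(2\operatorname{Tr}A_0^{(a)}L^0A_j^{(a)}L^{m_+}+\kappa[A_0^{(a)},A_j^{(a)}]\Big),\qquad j\geq 0,$$
where we used (5.1). By (5.2) and (6.3), we may replace each $A_j^{(a)}$ by $\Pi A_j\Pi$. Lemmas 5.1 and 5.2 then show that this covariance equals $2\beta m_+^{-2}p^{-2}\operatorname{Tr}A_0A_j$, up to an error of $L^2$ norm $O_*(p^{-2/3-1/400})$. Consequently
$$\mathbb E[FG_{aa}Z_a^m]=\frac{2\beta}{p^2}\,\mathbb E\Big[F\operatorname{Tr}G^2+s_+\sum_{j\ge1}F_j\operatorname{Tr}GA_j\Big]+O_*(p^{-2/3-1/400}). \tag{6.5}$$

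Insert (6.2), (6.4) and (6.5) into (4.7), which holds with high probability, and multiply by $s_+^2p^{2/3}/\beta$. We have
$$\frac{m_+s_+^3}\beta=-1,\qquad S'(w)=\frac{s_+^2}{p^{4/3}}\operatorname{Tr}G^2,\qquad\sum_i\frac1{(\mathsf a_i-w)(\mathsf a_i-w_j)^2}=\frac{s_+^3}{p^{4/3}}\operatorname{Tr}GA_j .$$
This gives (6.1) with error $O_*(p^{-1/400})$, which suffices for small $\varepsilon$. ∎

## 7. Edge universality for $K$

We use the following special case of a theorem of Bourgade and Huang [9, Theorem 1.12]. Its form for finitely many points is stated in [18, Theorem 2.5].

**Theorem 7.1 (Bourgade–Huang).** *For each $p$, let $\mathsf a_1,\dots,\mathsf a_p$ be real random variables. Let $S(w)$ be $\sum_i(\mathsf a_i-w)^{-1}$ plus a deterministic real constant. Suppose that, for every $l\geq0$, the left side of (6.1) tends to zero uniformly for $w,w_1,\dots,w_l$ in compact subsets of $\mathbb C\setminus\mathbb R$. Then $\sum_i\delta_{\mathsf a_i}$ converges in distribution, in the vague topology, to the Airy$_1$ point process.*

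*Proof of Theorem 1.5.* By Proposition 6.1 and Theorem 7.1, it remains to show that no point escapes to $+\infty$. As in [18], we deduce this from the loop equations.

Let $w=u+i$ with $4\le u\le p^\varepsilon/2$, and put $Q=S(w)^2-w$. The function $Q\overline Q{}^2$ is a polynomial in $S(w)$ and $S(\bar w)$, with coefficients $O(p^{3\varepsilon})$. Both $|S'(w)|$ and $\sum_i|\mathsf a_i-w|^{-3}$ are at most $\operatorname{Im}S(w)$. For small $\varepsilon$, (6.1) therefore gives
$$\mathbb E|Q|^4\le\mathbb E\big[\operatorname{Im}S\,(|Q|^3+12|S||Q|^2)\big]+1 .$$
One of the two factors of $Q=(S-\sqrt w)(S+\sqrt w)$ has modulus at least $\sqrt u$. Hence
$$\operatorname{Im}S\le(1+|Q|)/\sqrt u,\qquad|S|\le2\sqrt u+|Q|^{1/2}.$$
It follows that $\mathbb E|Q|^4\le\frac12\mathbb E|Q|^4+C\,\mathbb E(1+|Q|)^{7/2}$, and so $\mathbb E|Q|^4\le C$.

A point $\mathsf a_i$ in $[u-1,u+1]$ forces $\operatorname{Im}S\ge\frac12$. By Markov's inequality, this has probability $O(u^{-2})$. Sum over integers $u$, and use Proposition 4.1 beyond $p^\varepsilon/2$. We get $\mathbb P(\mathsf a_1>u_0)\le C/u_0+o(1)$ for $u_0\geq4$.

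The Airy$_1$ process has infinitely many points and a largest one. So this bound and vague convergence imply joint convergence of the $l$ largest points. ∎

*Proof of Theorem 1.2.* Combine Theorem 1.5 with Proposition 3.1, and note that $n^{-1}=o(p^{-2/3})$. ∎

*Proof of Corollary 1.3.* With a single eigenvalue $\alpha>0$,
$$\omega_n=\alpha(1+\sqrt{c_n}),\qquad f_n(\omega_n)=\alpha(2+\sqrt{c_n}),\qquad s_n=\alpha(1+\sqrt{c_n})^{4/3}.$$
For $D$, $R$ and $\tau^*$ the orders are $d=5,6,4$. By [12, Proposition 2.1], $h_2$ is respectively $1$, $2$ and $3$ times $g(x^1,x^2)g(y^1,y^2)$, where
$$g(s,t)=\sum_{j\ge1}\frac{2\sqrt3}{\pi^2j^2}\cos(\pi js)\cos(\pi jt),\qquad\iint_{[0,1]^2} g^2=\frac1{30}.$$
This gives the stated values of $\alpha$. For distance covariance, expanding $\theta$ to second order at $\mu\otimes\mu$ gives $\binom42h_2=\tilde{\mathsf d}(x^1,x^2)\tilde{\mathsf d}(y^1,y^2)$. ∎

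*Proof of Theorem 2.1.* Let $H=c_n^{-1/2}K$. Let $H^\circ$ be its minor on the indices $3,\dots,p$, and let $G$ now denote the resolvent of $H^\circ$. The preceding results apply to $H^\circ$. Replacing $p$ by $p-2$ changes $\Phi$ by $O(p^{-1})$, which is negligible.

Put $\mathbf v(x)=(k(x,x_b))_{b\ge3}$. For $\lambda>\lambda_1(H^\circ)$, we have $\lambda_1(H)<\lambda$ if and only if the Schur complement
$$\mathcal M(\lambda)=\big(H_{ab}-\lambda\delta_{ab}-\mathbf v(x_a)^\top G(\lambda)\mathbf v(x_b)\big)_{a,b=1,2}$$
is negative definite.

Let $\eta=p^{-2/3-1/100}$. Take for $\lambda$ either a constant larger than $f(\omega_\infty)$, or $\lambda_1(H^\circ)+\eta$. Put $z=\lambda+i\eta$. By Theorem 1.5 and Proposition 4.1, with probability tending to one, we have $\lambda\ge\lambda_1(H^\circ)+\eta$, $z\in\mathcal D$ and $\operatorname{Im}m(z)\le p^{-1/4}$. On this event the spectral theorem gives
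$$p^{-1}\|G(\lambda)-G(z)\|_{\rm tr}\le\sqrt2\,p^{-1/4},\qquad p^{-2}\|G(\lambda)\|_{\rm HS}^2\le2p^{-1/4}/(p\eta).$$

Define a contraction $B$ by $\langle g,Bg'\rangle=\mathbb Eg(x_1)g'(x_2)$. By (3.9) for the coupled pair $(x_1,x_2)$, followed by (4.4),
$$\mathbf v(x_1)^\top G(\lambda)\mathbf v(x_2)=\frac1p\operatorname{Tr}G(z)L_B+o_{\mathbb P}(1)=-\frac1p\operatorname{Tr}\Big(B\frac{T^2}{\omega(z)-T}\Big)+o_{\mathbb P}(1).$$
Here $\omega(z)$ converges to the solution $\omega\ge\omega_\infty$ of $f(\omega)=\lim\lambda$. By the trace norm bounds for (3.5), we may replace $T$ by $\widehat T$.

Compute the trace in the eigenfunctions $\varphi_j(x^I)$. The laws $\pi_n$ have fixed margins and converge in total variation, so $\mathbb E\varphi_j(x_1^I)\varphi_j(x_2^I)\to\varrho_j$. By dominated convergence, the last display tends to $\vartheta-\chi(\omega)$. The same argument with $B=\mathrm{Id}$ shows that the two diagonal quadratic forms tend to $\omega-f(\omega)$. Hence, in probability,
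$$\mathcal M(\lambda)\longrightarrow\begin{pmatrix}-\omega&\chi(\omega)\\ \chi(\omega)&-\omega\end{pmatrix}.$$
The largest eigenvalue of the limit is $|\chi(\omega)|-\omega$. Since $\mathcal M(\lambda)+\lambda$ is nonincreasing in $\lambda$, this continuous function of $\omega$ is strictly decreasing. It tends to $-\infty$ as $\omega\to\infty$.

In case (i), take $\lambda=\lambda_1(H^\circ)+\eta$. With probability tending to one, $\lambda_1(H^\circ)\le\lambda_1(H)<\lambda_1(H^\circ)+\eta$. Since $\eta=o(p^{-2/3})$, the claim follows.

In case (ii), the function $|\chi(\omega)|-\omega$ has a unique zero $\omega_*>\omega_\infty$. Taking constants $\lambda$ on either side of $f(\omega_*)$ gives $\lambda_1(H)\to f(\omega_*)$ in probability. ∎
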